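\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}

\title{A Short Proof of the Truncation Bound for\\ Intermittently Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Markov decision processes whose state reaches the controller through a Bernoulli erasure channel. Chen and Liew formulated such a process on an infinite tree of histories, and their main theorem bounds the value error caused by cutting the tree at a finite depth. We prove this theorem in one paragraph from the Bellman equation. The largest errors on the layers of the tree satisfy a system of scalar inequalities, the claimed bound satisfies the same system with equality, and taking one maximum compares the two. The resulting bound is at least as strong as the original and also covers rewards of either sign. For nonnegative rewards, the same comparison bounds the loss of the truncated policies and yields the near-optimality guarantees of Chen and Liew.
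\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes a controller that repeatedly looks at the state of a system and picks an action. When the state is reported over a wireless link, some reports are lost, and the controller must sometimes act without looking. \citet{chen2023} call the resulting model an intermittently observable MDP (IOMDP). The last state received and the actions taken since then form a sufficient history, and these histories make up an infinite tree. Cutting the tree at depth $L$ gives a finite MDP. Their main theorem (Theorem~8; we use the numbering of the revised version) bounds the value error of this truncation on each layer. Their guarantees for policies (Theorems 13 and 14) rest on it.

Finite-state approximation of countable dynamic programs goes back to \citet{fox1971}, and \citet{whitt1979} extended it within the monotone contraction framework of \citet{denardo1967}. Later, \citet{vandijk1991} bounded truncation errors through differences between the values of states. \citet{bozkurt2024} gave general model approximation bounds in weighted norms. More recently, \citet{zanni2026a,zanni2026b} bounded the error of truncating an age variable in related status-update problems, where the bounds decay with the discount factor. For an IOMDP, the usual max-norm perturbation estimate shows no decay in $L$, because the one-step error on the last layer need not be small.

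To our knowledge, the only earlier proof of the IOMDP bound is the original one. It builds an auxiliary MDP on the infinite tree and expresses the error of each fixed policy through a resolvent. It then computes the probability of occupying the last layer at each time, sums the resulting series, and passes from fixed policies to optimal values.

In this paper, we dispense with all of these steps. We copy the truncated value function onto one extra layer, so that the two optimal value functions solve the same equation, and we compare them directly. The tools are classical. Comparison with an explicit solution is the discrete maximum principle used for finite differences by \citet{gerschgorin1930}, and the extra layer is the usual device for a Neumann boundary condition. Layerwise inequalities like ours also appear in Appendices C.3 and D.1 of \citet{chen2023}, for other purposes. What we add is the observation that such inequalities already give the whole truncation bound.

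Our results are the following:
\begin{itemize}
\item We prove the truncation bound at full strength, with a constant no larger than the original one (Theorem~\ref{thm:main}). The proof uses no lemma.
\item We reuse the argument to bound the loss of the truncated policy, with no condition on action gaps (Theorem~\ref{thm:loss}).
\item We deduce Theorems 13 and 14 of \citet{chen2023} with their original constants (Theorems~\ref{thm:actions} and~\ref{thm:eps}). Here we make explicit two hypotheses that are implicit there: rewards are nonnegative and, for the second theorem, action gaps are defined at the roots.
\end{itemize}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:TA} contains the main theorem and its complete proof. Section~\ref{sec:HOTA} treats the high-order approximation, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} sums up. The results on policies are proved in the appendices.

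\section{Problem Statement}\label{sec:problem}

\subsection{Preliminary: MDP}

Let $\cS$ and $\cA$ be finite sets of states and actions. Action $a$ has transition matrix $P_a$, the reward is $r:\cS\times\cA\to\mathbb R$, and the discount factor is $\beta\in[0,1)$.

We use only the following textbook facts \citep[Chapter~6]{puterman1994}. In a discounted MDP with countably many states, finite action sets and bounded rewards, the optimal value function is the unique bounded solution of the Bellman equation. A stationary deterministic policy is optimal if and only if it attains the maximum in that equation at every state. The value function of any such policy, optimal or not, satisfies the equation with the maximum replaced by the policy's action. All policies below are stationary and deterministic.

\subsection{Intermittently Observable MDP}

At each step the controller receives the current state with probability $\rho\in(0,1]$, independently of everything else. Otherwise it receives nothing. Throughout, we write
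\[
p=\beta\rho,\qquad q=\beta(1-\rho),\qquad\text{so that}\quad p+q=\beta<1 .
\]

\section{Truncated Approximation}\label{sec:TA}

\subsection{Tree MDP}

The models in this section and the next are those of \citet{chen2023}. A node $h=(s,a_1,\dots,a_k)$ records the last state received and the $k$ actions taken since. Let $\cG_k=\cS\times\cA^k$ be layer $k$, let $\cH_L=\bigcup_{k\le L}\cG_k$, and let $\cH=\bigcup_{k\ge0}\cG_k$. The nodes of $\cG_0=\cS$ are the roots, and $ha$ denotes the child of $h$ obtained by appending $a$. With $\mathbf e_s$ the unit vector at $s$, the distribution of the current state and the expected reward at $h$ are
\[
g(h)=P_{a_k}^\top\cdots P_{a_1}^\top\mathbf e_s,
\qquad
\bar R(h,a)=\sum_{i\in\cS}g(h)_i\,r(i,a).
\]

In the tree MDP $\cC(\rho)$, action $a$ at node $h$ earns $\bar R(h,a)$. The next node is the root $i$ with probability $\rho\,g(ha)_i$, and the child $ha$ with probability $1-\rho$. For a function $v$ on nodes, put
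\begin{equation}\label{eq:Q}
Q_v(h,a)=\bar R(h,a)+p\sum_{i\in\cS}g(ha)_i\,v(i)+q\,v(ha).
\end{equation}
The optimal value function $\varphi$ of $\cC(\rho)$ satisfies the Bellman equation
\begin{equation}\label{eq:bellman}
\varphi(h)=\max_{a\in\cA}Q_\varphi(h,a),\qquad h\in\cH .
\end{equation}
An action is \emph{optimal at $h$} if it attains this maximum.

\subsection{Truncated Approximation}

\begin{definition}[TA($L$)]
For an integer $L\ge1$, TA($L$) is the MDP on $\cH_L$ obtained from $\cC(\rho)$ by redirecting each transition from $h\in\cG_L$ to a child $ha$ back to $h$ itself. Its optimal value function is $\varphi_L$.
\end{definition}

The error bound involves the weights
\begin{equation}\label{eq:w}
w_k=w_k^L=\frac{q^{L+1}}{1-\beta}+\sum_{j=L-k+1}^{L}q^j,
\qquad 0\le k\le L+1,
\end{equation}
where an empty sum is $0$ and $q^0=1$.

\begin{theorem}\label{thm:main}
Let $\omega_L=\max_{h\in\cG_L,\,a\in\cA}|\varphi(h)-\varphi(ha)|$. For every $\rho\in(0,1]$ and $L\ge1$,
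\[
\max_{h\in\cG_k}|\varphi_L(h)-\varphi(h)|\le\omega_L\,w_k,
\qquad 0\le k\le L .
\]
If $\varphi\ge0$ on $\cG_L\cup\cG_{L+1}$, in particular if $r\ge0$, then $\omega_L\le\delta_L:=\max_{x\in\cG_L\cup\cG_{L+1}}\varphi(x)$.
\end{theorem}

\begin{proof}
Extend $\varphi_L$ to $\cG_{L+1}$ by setting $\varphi_L(ha)=\varphi_L(h)$. The Bellman equation of TA($L$) then says that $\varphi_L$, like $\varphi$, satisfies \eqref{eq:bellman} at every $h\in\cH_L$. Let $\Delta_k=\max_{\cG_k}|\varphi_L-\varphi|$ for $0\le k\le L+1$. Subtracting the two equations and using $|\max f-\max f'|\le\max|f-f'|$ gives the left relation below, and the triangle inequality gives the right one:
\begin{equation}\label{eq:sub}
\Delta_k\le p\Delta_0+q\Delta_{k+1}\quad(0\le k\le L),
\qquad\quad
\Delta_{L+1}\le\Delta_L+\omega_L .
\end{equation}
Since $(p+q)w_0+q^{L+1}=w_0$, the weights \eqref{eq:w} satisfy
\begin{equation}\label{eq:sol}
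w_k=pw_0+qw_{k+1}\quad(0\le k\le L),
\qquad\quad
w_{L+1}=w_L+1 .
\end{equation}
Let $m=\max_{0\le k\le L+1}(\Delta_k-\omega_Lw_k)$. By the right relations, this maximum is attained at some $k\le L$. The left relations at that $k$ give $m\le pm+qm=\beta m$, so $m\le0$. The last claim holds because two numbers in $[0,\delta_L]$ differ by at most $\delta_L$.
\end{proof}

With $\delta_L$ in place of $\omega_L$, the bound reads
\[
\max_{h\in\cG_k}|\varphi_L(h)-\varphi(h)|
\le\delta_L\left(\frac{\beta^{L+1}(1-\rho)^{L+1}}{1-\beta}
+\sum_{t=L-k}^{L-1}\beta^{t+1}(1-\rho)^{t+1}\right),
\]
which is Theorem~8 of \citet{chen2023}. Their statement mentions no sign condition, but their proof uses that every policy has nonnegative value. Some such condition is necessary, since for $r\equiv-1$ and $q>0$ the right side is negative. The form with $\omega_L$ needs none.

The weights do not have to be guessed. By \eqref{eq:sol}, the increment $w_{k+1}-w_k$ equals $1$ at $k=L$ and shrinks by a factor $q$ with each step toward the roots. The equation at $k=0$ then gives $(1-\beta)w_0=q^{L+1}$.

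\subsection{Truncated Policies}

The main theorem is now proved, and the remainder of the paper applies the same argument to policies. From here on we assume $r\ge0$ and write
\[
K=\max_{s,a}r(s,a)=\max_{h,a}|\bar R(h,a)|,
\qquad
\delta=\max_{i\in\cS}\varphi(i)\le\frac{K}{1-\beta}.
\]
Adding a constant to $r$ changes neither the optimal policies nor the loss of any policy. Signed rewards are therefore covered if $K$ and $\delta$ are computed from $r-\min r$.

The proof of Theorem~\ref{thm:main} also works without absolute values and with restricted action sets.

\begin{lemma}\label{lem:compare}
Fix nonempty sets $\cA_h\subseteq\cA$ for $h\in\cH_L$. Suppose that $u,v:\cH_{L+1}\to\mathbb R$ both solve the equation $f(h)=\max_{a\in\cA_h}Q_f(h,a)$ on $\cH_L$, and that
\[
(u-v)(ha)\le(u-v)(h)+c\qquad\text{for all }h\in\cG_L,\ a\in\cA .
\]
Then $u-v\le c\,w_k^L$ on $\cG_k$ for $0\le k\le L$.
\end{lemma}
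\begin{proof}
See Appendix A.1.
\end{proof}

The one-sided form is useful because the value can rise only slightly from a node to its child.

\begin{lemma}\label{lem:step}
For all $h\in\cH$ and $a\in\cA$, we have $0\le\varphi(h)\le\delta$ and $\varphi(ha)-\varphi(h)\le(1-\beta)\delta$.
\end{lemma}
\begin{proof}
See Appendix A.2.
\end{proof}

The \emph{TA($L$) policy} follows an optimal policy $\mu_L$ of TA($L$) on $\cH_L$. At a deeper node, it repeats the action of that node's ancestor in $\cG_L$. Let $\varphi^\mu$ denote the value function of a policy $\mu$ in $\cC(\rho)$. The case $\cA_h=\cA$ of the next theorem bounds the loss of the TA($L$) policy.

\begin{theorem}\label{thm:loss}
For each $h\in\cH_L$, let $\cA_h\subseteq\cA$ contain an action that is optimal at $h$ in $\cC(\rho)$. Let $\mu$ be an optimal policy of TA($L$) with actions restricted to the sets $\cA_h$, extended arbitrarily to $\cH$. Then
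\[
0\le\varphi(h)-\varphi^\mu(h)\le(2-\beta)\,\delta\,w_k^L,
\qquad h\in\cG_k,\quad 0\le k\le L .
\]
\end{theorem}
\begin{proof}
See Appendix A.3.
\end{proof}

\section{High-order Truncated Approximation}\label{sec:HOTA}

The high-order approximation deepens the tree one layer at a time and freezes the actions already chosen.

\begin{definition}[TA($n,L$)]
Let TA($0,L$) be TA($L$), and let $\cZ_0=\cG_0$. Given an optimal policy $\mu_L^j$ of TA($j,L$), let $\cZ_{j+1}=\{ha:h\in\cZ_j,\ a=\mu_L^j(h)\}$. Then TA($j+1,L$) is TA($L+j+1$) with only the action $\mu_L^j(h)$ allowed at each $h\in\cZ_0\cup\dots\cup\cZ_j$. The \emph{TA($n,L$) policy} extends $\mu_L^n$ below layer $L+n$ by repeating the action of the ancestor on that layer.
\end{definition}

To save computation, \citet{chen2023} also delete the subtrees cut off by the frozen actions. The remaining nodes include the roots and are closed under the allowed transitions. The deletion therefore changes neither their values nor their optimal actions, and we may ignore it.

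Let $\epsilon(n)>0$ be the smallest positive value of the gap $\varphi(h)-Q_\varphi(h,a)$ over $h\in\cH_n$ and $a\in\cA$, with $\epsilon(n)=\infty$ if there is none. Chen and Liew define this number through a minimum over the non-optimal actions at each node. The two definitions agree whenever those minima are over nonempty sets.

\begin{theorem}\label{thm:actions}
Let $n,L\ge1$ satisfy
\begin{equation}\label{eq:gapcond}
\delta\left(\frac{q^{L+1}}{1-\beta}+q^L\right)\le\epsilon(n).
\end{equation}
Then, in $\cC(\rho)$:
\begin{itemize}
\item[(1)] $\mu_{L+n}(h)$ is optimal at every $h\in\cH_n$;
\item[(2)] $\mu_L^n(h)$ is optimal at every $h\in\cZ_0\cup\dots\cup\cZ_n$;
\item[(3)] from any root, the TA($L+n$) and TA($n,L$) policies lose at most $(2-\beta)\delta\,q^{L+n+1}/(1-\beta)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.1.
\end{proof}

By Lemma~\ref{lem:step}, $\delta=\max_{\cH_{L+n}}\varphi$, so parts (1) and (2) are Theorem~13 of \citet{chen2023}. Part (3) leads to their Theorem~14, whose two conditions we write without logarithms.

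\begin{theorem}\label{thm:eps}
Suppose that every root has a non-optimal action. Let $\varepsilon>0$, and let $n,L\ge1$ satisfy
\begin{equation}\label{eq:epscond}
(2K-\varepsilon p)\,q^{n+1}\le\varepsilon(1-\beta),
\qquad
K(1-p)\,q^L\le\epsilon(n)(1-\beta)^2 .
\end{equation}
Then, from any root, the TA($L+n$) and TA($n,L$) policies lose at most $\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix B.2.
\end{proof}

The hypothesis on the roots holds whenever the minima in the original definition of $\epsilon(n)$ are over nonempty sets. The next section shows that the theorem fails if one instead reads an empty minimum as $\infty$. Theorem~\ref{thm:actions} remains valid in that case.

\section{Numerical Example}\label{sec:example}

Take $\cS=\{0,1,2\}$ and $\cA=\{1,2\}$. In state $s\in\{1,2\}$, the action $a=s$ earns $1$ and leads to state $3-s$. Every other state--action pair earns $0$ and leads to state $0$. Let $\beta=0.98$ and $\rho=44/49$, so that $p=0.88$ and $q=0.1$.

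The dynamics are deterministic. Hence $\varphi=50$ at nodes whose current state is $1$ or $2$, and the wrong action there has gap $50$. In state $0$ both actions are optimal. Thus $K=1$ and $\delta=\epsilon(1)=50$. For $n=L=1$ and $\varepsilon=1$, the conditions \eqref{eq:epscond} hold, as they read $0.0112\le0.02$ and $0.012\le0.02$.

Starting from root $1$ or $2$, the TA($2$) and TA($1,1$) policies choose the right action on layers $0$, $1$ and $2$. On layer $3$ they repeat the previous action, which is now wrong. Their value $V$ at these roots therefore satisfies $V=(1+q+q^2)(1+pV)$, so
\[
50-V=50-\frac{1.11}{0.0232}\approx2.155>\varepsilon .
\]
For comparison, Theorem~\ref{thm:actions}(3) bounds this loss by $2.55$.

\section{Conclusion}\label{sec:conclusion}

We proved the truncation bound for IOMDPs by comparing the scalar systems \eqref{eq:sub} and \eqref{eq:sol}. The argument needs only the Bellman equation and the fact that each step either returns to a root or descends one layer, with fixed probabilities. Its one-sided form also controls the loss of the truncated policies, and the guarantees for the high-order approximation follow from that estimate.

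\section*{Appendix A}

\subsection*{A.1 Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Let $\Delta_k=\max_{\cG_k}(u-v)$. Since $\max f-\max f'\le\max(f-f')$ and $g(ha)$ is a probability vector, \eqref{eq:sub} holds with $c$ in place of $\omega_L$. By \eqref{eq:sol}, the maximum $m$ of $\Delta_k-cw_k$ over $0\le k\le L+1$ is attained at some $k\le L$ and satisfies $m\le\beta m$. Hence $m\le0$.
\end{proof}

\subsection*{A.2 Proof of Lemma~\ref{lem:step}}
\begin{proof}
We first show that learning the state cannot hurt:
\begin{equation}\label{eq:info}
\varphi(h)\le\sum_{i\in\cS}g(h)_i\,\varphi(i),\qquad h\in\cH .
\end{equation}
This is a case of the familiar convexity of the value in the belief \citep[cf.][]{smallwood1973}, and it has a short direct proof. Fix $h$. For a finite, possibly empty, word $\sigma$ of actions, let
\[
d(\sigma)=\varphi(h\sigma)-\sum_ig(h)_i\,\varphi(i\sigma).
\]
We have $g(h\sigma)=\sum_ig(h)_i\,g(i\sigma)$, and the first two terms of \eqref{eq:Q} are linear in the belief. So, for an action $a$ that is optimal at $h\sigma$,
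\[
d(\sigma)\le Q_\varphi(h\sigma,a)-\sum_ig(h)_i\,Q_\varphi(i\sigma,a)=q\,d(\sigma a).
\]
As $d$ is bounded and $q<1$, this gives $\sup d\le0$. The empty word yields \eqref{eq:info}.

Now $\varphi\le\delta$ by \eqref{eq:info}, and $\varphi\ge0$ because $r\ge0$. Applying \eqref{eq:info} at $ha$ gives
\[
\varphi(h)\ge Q_\varphi(h,a)\ge p\,\varphi(ha)+q\,\varphi(ha)=\beta\varphi(ha).
\]
Hence $\varphi(ha)-\varphi(h)\le(1-\beta)\varphi(ha)\le(1-\beta)\delta$.
\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{thm:loss}}
\begin{proof}
Let $\psi$ be the optimal value function of the restricted TA($L$), extended to $\cG_{L+1}$ by $\psi(ha)=\psi(h)$. We use the standard splitting $\varphi-\varphi^\mu=(\varphi-\psi)+(\psi-\varphi^\mu)$ \citep[see, e.g.,][]{bozkurt2024} and apply Lemma~\ref{lem:compare} to each term.

The functions $\varphi$ and $\psi$ solve the equation with the sets $\cA_h$, because each $\cA_h$ contains an optimal action. By Lemma~\ref{lem:step}, we may take $c=(1-\beta)\delta$.

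The functions $\psi$ and $\varphi^\mu$ solve the equation with the sets $\{\mu(h)\}$. Since $0\le\varphi^\mu\le\varphi\le\delta$, we may take $c=\delta$. The two bounds add up to $(2-\beta)\delta\,w_k^L$.
\end{proof}

\section*{Appendix B}

\subsection*{B.1 Proof of Theorem~\ref{thm:actions}}
\begin{proof}
Let $0\le k\le j\le n$, and let $\mu$ be any policy as in Theorem~\ref{thm:loss} for the depth $L+j$. Expanding $1/(1-\beta)$ in \eqref{eq:w} and using $q\le\beta$ gives
\[
w_k^{L+j}\le q^{L+j-k+1}\sum_{t\ge0}\beta^t\le\frac{q^{L+1}}{1-\beta}.
\]
Also, $\varphi^\mu(h)=Q_{\varphi^\mu}(h,\mu(h))\le Q_\varphi(h,\mu(h))$. For $h\in\cG_k$, Theorem~\ref{thm:loss} therefore gives
\[
\varphi(h)-Q_\varphi(h,\mu(h))
\le(2-\beta)\delta\,\frac{q^{L+1}}{1-\beta}
=\delta\left(\frac{q^{L+1}}{1-\beta}+q^{L+1}\right)<\epsilon(n).
\]
The last inequality follows from \eqref{eq:gapcond} and $q<1$ if $\delta q>0$, and from $\epsilon(n)>0$ otherwise. A gap below $\epsilon(n)$ is zero, so $\mu(h)$ is optimal at every $h\in\cH_j$.

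Taking $j=n$ with unrestricted actions proves (1). For (2), we show by induction on $j\le n$ that $\mu_L^j$ meets the hypothesis of Theorem~\ref{thm:loss}, and so chooses optimal actions on $\cH_j$. For $j=0$, no action is frozen. For $j\ge1$, the frozen actions are those of $\mu_L^{j-1}$ on a subset of $\cH_{j-1}$, and these are optimal by induction. Thus Theorem~\ref{thm:loss} applies to both policies at depth $L+n$, and its case $k=0$ is (3).
\end{proof}

\subsection*{B.2 Proof of Theorem~\ref{thm:eps}}
\begin{proof}
Let $i$ be a root of smallest value, and let $\lambda=\inf_{h,a}Q_\varphi(h,a)$. Since $\bar R\ge0$ and $\varphi\ge\lambda$, equation \eqref{eq:Q} gives $\lambda\ge p\,\varphi(i)+q\lambda$. The root $i$ has a non-optimal action, so
\[
\epsilon(n)\le\varphi(i)-\lambda\le\frac{(1-\beta)\varphi(i)}{1-q}\le\frac{K}{1-q}.
\]
The left side of \eqref{eq:gapcond} equals $\delta q^L(1-p)/(1-\beta)$. Hence \eqref{eq:gapcond} follows from $\delta\le K/(1-\beta)$ and the second condition in \eqref{eq:epscond}. By Theorem~\ref{thm:actions}(3), the loss from any root is at most
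\[
\frac{2\delta q^{L+n+1}}{1-\beta}
\le\frac{2\epsilon(n)\,q^{n+1}}{1-p}
\le\frac{2Kq^{n+1}}{(1-p)(1-q)}
\le\frac{2Kq^{n+1}}{1-\beta+pq^{n+1}}
\le\varepsilon .
\]
The third inequality uses $(1-p)(1-q)=1-\beta+pq$, and the last is the first condition in \eqref{eq:epscond}.
\end{proof}

\end{document}
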